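# The Statistical Limits of Chain-of-Thought Prompt Engineering

Claude

*Autonomous unpublished manuscript*

## Abstract

The statistical theory of Chain-of-Thought (CoT) prompting treats a pretrained large language model (LLM) as a Bayesian predictor and studies a prompt of random demonstrations. In practice, demonstrations are selected, rewritten and tested over many LLM calls. We determine the best worst-case accuracy that any such procedure can reach. Suppose the target task has prior weight at least $e^{-b}$, the context window holds $T$ examples, and the user has $n$ demonstrations and $m$ calls. Up to absolute constants, the minimax squared error of the final answer is the pretraining error plus $b/n_{\rm eff}$, where

$$
n_{\rm eff}=\min\Big\{\,n,\ \ \sqrt{nT},\ \ T\Big(1+\frac{\log m}{b}\Big),\ \ \frac{T^2}{b}\,\Big\}.
$$

The upper bound holds for every prior, with no separation between tasks. It is attained by drawing few-shot prompts at random and validating them. The lower bound covers all adaptive methods. It is sharp when the LLM's log-probabilities may be off by $e^{-b/2}$, and its terms in $n$ and $T$ persist at much finer precision up to logarithmic factors. We also determine the value of human-written reasoning steps. Self-generated steps attain the same rate, with the prior weight of the task replaced by the total weight of all tasks that give the same answers. However, they require exponentially many calls in $b$, whereas one call with human-written steps already gives a small error.

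## 1 Introduction

A pretrained language model is adapted to a new task through its prompt. In Chain-of-Thought prompting (Wei et al., 2022), the prompt lists worked examples, each with a query, intermediate reasoning steps and an answer. Hu, Zhang, Chen and Yang (2024) gave this practice a statistical description. If every pretraining document comes from a latent task, then a well-trained LLM performs Bayesian Model Averaging (BMA) over tasks, and its error splits into a pretraining part and a prompting part. They bound these errors for vanilla CoT and three variants, and they propose extending the theory to other prompting methods.

In all four of their methods, the demonstrations are an i.i.d. sample that fits in the context window. Prompt engineering has more freedom. A user may own far more examples than the window holds. She can select among them, invent new ones, let the LLM write the reasoning steps, and compare thousands of prompts. An analysis of one method at a time cannot say how much this freedom is worth. We therefore ask four questions.

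- **(a)** What is the smallest error that any prompting method can guarantee?
- **(b)** Which method attains it?
- **(c)** What do human-written reasoning steps contribute?
- **(d)** Would a more accurately pretrained LLM remove the limits?

For Question (a), we model a prompting method as an arbitrary algorithm with $n$ demonstrations and $m$ calls to an LLM with window $T$. Theorem 5.1 shows that the minimax prompting error has order

$$
\Phi=\frac bn+\frac{b}{\sqrt{nT}}+\frac{b^2}{T(b+\log m)}+\frac{b^2}{T^2}. \tag{1}
$$

Vanilla CoT guarantees $b/\min\{n,T\}$. Thus demonstrations that do not fit in the window still help: with enough calls, $n$ of them are worth $\sqrt{nT}$ in-context examples, up to a ceiling of $T^2/b$. The return on calls is only logarithmic.

For Question (b), we show that random search over few-shot prompts is optimal in all three resources at once. The main step is Proposition 4.3. It says that, for every prior, a random prompt improves on the vanilla rate by a factor $\beta$ with probability at least $e^{-O(\beta b)}$.

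For Question (c), Theorem 5.3 shows that, in the worst case, human-written steps save no demonstrations and no context. They do save exponentially many calls.

For Question (d), Theorem 6.1 shows that the limits imposed by $n$ and $T$ weaken only by powers of $\log(1/\eta)$ as the pretraining error $\eta$ decreases.

**Notation.** We write $[D]=\{1,\dots,D\}$ and $a_+=\max\{a,0\}$. Total variation distance and Kullback–Leibler divergence are $\mathrm{TV}$ and $\mathrm{KL}$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\lesssim$ and $\asymp$ hide such constants. We do not optimize them.

## 2 Related Works

**Bayesian Accounts of Prompting.** Xie et al. (2022), Wies et al. (2023), Zhang et al. (2023), Jeon et al. (2024) and Hu et al. (2024) explain in-context learning as inference of a latent task. The rate $b/n$, averaged over prompt lengths, is classical (Yang and Barron, 1999). Ma, Wang and Samworth (2025) obtain optimal nonparametric rates for pretrained transformers. In these works the prompt is a random sample, and the user does not optimize it.

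**Selected Prompts.** Genewein et al. (2025) study when a sufficiently long prompt can steer a Bayesian predictor to a target. Wolf et al. (2024) bound the length of a prompt that triggers a behavior, assuming that the behavior is distinguishable from the rest of the mixture. Ma et al. (2018) show, for two one-dimensional learners, that a teacher who knows the target can improve learning by discarding examples. Akinwande et al. (2024) bound the overfitting caused by prompt search. To our knowledge, no earlier work determines the optimal tradeoff between data, context and calls when the target is unknown.

**Self-Generated Reasoning Steps.** The procedure we analyze comes from practice. Zelikman et al. (2022) and Agarwal et al. (2024) keep model-written rationales that end in the correct answer, and Khattab et al. (2024) combine this with random search. For a Bayesian predictor, the generation step is the sequential imputation of Kong et al. (1994). Our contribution is the analysis and the proof of optimality.

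**Sample Complexity of CoT.** Joshi et al. (2025), Hanneke et al. (2026) and Altabaa et al. (2026) study training with CoT supervision over a known hypothesis class. Wang et al. (2026) compare CoT with direct inference for Markov reasoning. Here the task family is unknown and is accessible only through a frozen model with a bounded window.

**Techniques.** Our validation rule is a weighted form of the Scheffé comparisons of Yatracos (1985) and Devroye and Lugosi (2001). The lower bounds use Assouad's method (Tsybakov, 2009) and, in Section 6, moment matching in the tradition of Lepski et al. (1999). The exponent in Proposition 4.3 was suggested by the Gaussian case, where Mourtada (2023) relates log-loss regret to Gaussian widths and Sudakov's inequality applies. Our proof does not use those results.

## 3 Background

**The Latent Variable Model.** We use the model of Hu et al. (2024). A demonstration is a triple $(x,z,y)$, where $x$ is the query, $z=(z_1,\dots,z_{H-1})$ is the rationale and $y$ is the answer. Each takes values in a finite set of arbitrary size. Queries follow a distribution $\mu$ that is shared by all tasks; Section 5.1 comments on task-dependent queries. A task $\theta$ specifies a conditional law $\mathbb P_\theta(z,y\mid x)$, and pretraining tasks follow a prior $\pi$.

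For a prompt $S=((x_i,z_i,y_i))_{i\le t}$, whose $i$-th rationale is $z_i$, set

$$
\mathbb P_\theta(S)=\prod_{i\le t}\mathbb P_\theta(z_i,y_i\mid x_i),\qquad \mathbb P(S)=\int \mathbb P_\theta(S)\,\pi(d\theta).
$$

The BMA predictor is $\mathbb P(z,y\mid S,x)=\mathbb P(S,(x,z,y))/\mathbb P(S)$.

**Equivalent Tasks.** Let $\theta^*$ be the target task and $p^*(y\mid x)$ its answer distribution. The class $\Theta_{\rm eq}(\theta^*)$ consists of all tasks with answer distribution $p^*$. Its members may reason in entirely different ways.

**The Pretrained LLM.** An LLM with window $T$ assigns a law $\mathbb P_{\rm LLM}(z,y\mid S,x)$ to every query $x$ and every prompt $S$ with fewer than $T$ demonstrations.

**Assumption 3.1.** For some $\eta\in[0,1/4]$, all such prompts with $\mathbb P(S)>0$, and all $(x,z,y)$,

$$
e^{-\eta}\,\mathbb P(z,y\mid S,x)\le \mathbb P_{\rm LLM}(z,y\mid S,x)\le e^{\eta}\,\mathbb P(z,y\mid S,x).
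$$

This is the log-likelihood condition in Section 5.1 of Hu et al., imposed on a whole chain. Perfect pretraining corresponds to $\eta=0$.

## 4 A Minimax View of Prompting Methods

### 4.1 Prompting Methods and Their Errors

**Definition 4.1 (Prompting Method).** A *call* submits any prompt $S$ with fewer than $T$ demonstrations and returns the entire table $\mathbb P_{\rm LLM}(\cdot,\cdot\mid S,\cdot)$. A *prompting method* is a randomized algorithm that receives $n$ i.i.d. examples of the target task. Given a test query $x$, it makes at most $m$ adaptive calls and reports a distribution $\hat p(\cdot\mid x)$ over answers. It knows the alphabets and the numbers $b,T,n,m,\eta$, but not $\mu$, $\pi$ or $\theta^*$. Its error is

$$
\mathtt{err}(\hat p)=\mathbb E_{x\sim\mu}\Big[\mathrm{TV}^2\big(p^*(\cdot\mid x),\hat p(\cdot\mid x)\big)\Big].
$$

Prompts may contain repeated or fabricated demonstrations, and they may depend on the test query. Computation outside the LLM is free, as is repeated sampling under one prompt. The definition therefore includes self-consistency, retrieval, prompt ensembles, iterative prompt optimization, and tree search scored by the LLM. It excludes outside information about the task, such as a verifier or a natural-language description.

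**Definition 4.2 (Minimax Errors).** Let $b\ge1$. We write $\mathcal R_{\rm CoT}$ for the infimum of all $r$ such that some method, given full demonstrations, satisfies $\mathtt{err}(\hat p)\le r$ with probability at least $0.9$ whenever Assumption 3.1 holds and $\pi(\{\theta^*\})\ge e^{-b}$.

We define $\mathcal R_{\rm ans}$ in the same way, with two changes. The method receives only query–answer pairs, and we require only $\pi(\Theta_{\rm eq}(\theta^*))\ge e^{-b}$.

Both quantities are worst cases over alphabets, priors, targets and LLMs. Clearly $\mathcal R_{\rm CoT}\le\mathcal R_{\rm ans}\le1$.

### 4.2 Random Prompt Search

The method has a working window $W\le T$, a block size $k$ and a number of candidates $M$.

1. Arrange $kW$ examples into $W$ blocks of size $k$. Keep the remaining examples for validation.
2. Build $M$ candidate prompts, independently given the blocks. For each one, draw a length $\tau$ uniformly from $\{0,\dots,W-1\}$ and start from the empty prompt $S_0$. For $t=1,\dots,\tau$, pick a pair $(x,y)$ uniformly from block $t$, draw $z\sim\mathbb P_{\rm LLM}(\cdot\mid S_{t-1},x,y)$, and append $(x,z,y)$ to form $S_t$. If the LLM gives $y$ probability zero, use any $z$.
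3. Select a candidate by the validation rule of Lemma A.1, and report the LLM's answer distribution under that prompt.

Each candidate costs at most $W$ calls. When human-written rationales are available, we copy them instead of generating them, and each candidate costs one call.

**Proposition 4.3 (Probability of a Good Prompt).** Suppose Assumption 3.1 holds and $\pi(\Theta_{\rm eq}(\theta^*))\ge e^{-b}$. Let $W\eta^2\le b$, $1\le\beta\le W/(640b)$ and $k\ge\max\{2,\beta\}$. With probability at least $0.95$ over the blocks, a single candidate $S$ satisfies

$$
\mathtt{err}\big(\mathbb P_{\rm LLM}(y=\cdot\mid S,\cdot)\big)\le\frac{1280\,b}{\beta W}+2\eta^2
$$

with conditional probability at least $100e^{-C_1\beta b}$, where $C_1=52000$.

The proof, in Appendix A.1, compares random sampling with a fictitious teacher who slightly prefers examples that the current prompt underpredicts. While the prompt is inaccurate, each such choice raises the expected log posterior weight of the target class. This log weight can rise by at most $b$ in total, so most prefixes of the teacher's prompt are accurate. The teacher's gain is linear in the strength of her preference, while her divergence from random sampling is quadratic in it. A weak preference therefore suffices, and random sampling imitates it often enough.

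## 5 Statistical Errors of Optimal Prompting

### 5.1 Statistical Errors with CoT Demonstrations

The following theorem answers Questions (a) and (b).

**Theorem 5.1 (Minimax Error of Prompting).** Let $b\ge1$, let $T,n,m$ be positive integers, and define $\Phi$ by (1). For every $\eta\in[0,1/4]$,

$$
\mathcal R_{\rm CoT}\le C\min\{1,\ \Phi+\eta^2\}.
$$

If in addition $\eta\ge e^{-b/2}$, then

$$
\mathcal R_{\rm CoT}\ge c\min\{1,\ \Phi+\eta^2\}.
$$

The upper bound is attained by vanilla CoT with a random prompt length when $\log m<C_1b$, and by random prompt search otherwise. The lower bound holds already for finitely supported priors and binary answers.

We prove the upper bound in Appendix A and the lower bound in Appendix B. Neither involves the chain length $H$, the alphabet sizes or the number of tasks. The condition $\eta\ge e^{-b/2}$ is mild for tasks of moderate complexity. For $b\ge75$, it holds even at the rounding level of double-precision arithmetic.

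To read the theorem, fix a small target error $\varepsilon^2$, well above $\eta^2$, and let $n_0=b/\varepsilon^2$. Vanilla CoT reaches this error with $n\asymp T\asymp n_0$. If the window is smaller by a large factor $\beta$, the necessary and sufficient resources are

$$
T\asymp n_0/\beta,\qquad n\asymp\beta n_0,\qquad \log m\asymp\beta b.
$$

This exchange is available until $\beta\asymp1/\varepsilon$. In particular, a number of calls polynomial in $e^b$ improves on the vanilla rate by at most a constant factor in the worst case.

Hu et al. measure errors in KL divergence, and their pretraining analysis assumes probabilities bounded from below. Under such an assumption our rate is unchanged.

**Corollary 5.2 (KL Error).** Fix $c_0\in(0,1/4]$ and restrict attention to targets with $p^*(y\mid x)\ge c_0$ for all $x,y$. Then Theorem 5.1 holds for the error $\mathbb E_x\mathrm{KL}(p^*(\cdot\mid x),\hat p(\cdot\mid x))$, with $C$ depending on $c_0$.

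*Proof.* Project $\hat p(\cdot\mid x)$ in total variation onto the distributions bounded below by $c_0$. This at most doubles its distance to $p^*$, and afterwards $\mathrm{KL}\le\chi^2\le4\mathrm{TV}^2/c_0$. For the lower bound, apply Pinsker's inequality. The targets in Appendix B have answer probabilities in $[1/4,3/4]$. ∎

The upper bound has two further extensions. First, its proof uses the prior only through the inequality $\mathbb P(S)\ge e^{-b}\mathbb P_{\theta^*}(S)$ for prompts of length at most $T$. It therefore covers continuous priors: if $B$ is a set of tasks with $\mathbb P_\theta\ge e^{-a}\mathbb P_{\theta^*}$, one may take $b=Ta-\log\pi(B)$.

Second, if the query law depends on the task and the LLM also models queries, one may regard the whole demonstration as the answer to a dummy query. The bound then controls the squared total variation distance between joint laws of $(x,z,y)$.

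### 5.2 Human-Written versus Self-Generated Rationales

We now remove the rationales from the data and answer Question (c).

**Theorem 5.3 (Value of Rationales).** Let $b\ge1$ and $\eta\in[0,1/4]$.

1. If $m\ge T^2e^{C_1b}$, then $\mathcal R_{\rm ans}\le C\min\{1,\Phi+\eta^2\}$. Hence $\mathcal R_{\rm ans}\asymp\mathcal R_{\rm CoT}$ when also $\eta\ge e^{-b/2}$.
2. If $m\le e^{b/10}$ and $\eta\ge e^{-b/2}$, then $\mathcal R_{\rm ans}\ge c$ for all $n$ and $T$. This remains true under the stronger promise $\pi(\{\theta^*\})\ge e^{-b}$.

The proofs are in Appendices A.3 and B.3. On the instances of part 2, human-written rationales give error $O(b/\min\{n,T\}+\eta^2)$ with one call. Without them, no amount of data or context can replace exponentially many calls. Part 1 shows that calls are the only cost.

Part 2 concerns an LLM whose prompts must contain rationales, as its pretraining documents do. For an LLM also pretrained on bare query–answer pairs, Theorem 5.1 applies to those pairs directly.

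Hu et al. ask for a guarantee governed by the number of equivalence classes rather than the number of tasks. They obtain one by assuming that equivalent tasks have nearly the same rationale distribution. Part 1 needs no such assumption. If the prior spreads evenly over $K$ classes, random prompt search attains (1) with $b=\log K$ on every task, however many styles of reasoning each class contains.

## 6 Statistical Errors with Small Pretraining Errors

The lower bound of Theorem 5.1 hides the target's small prior weight inside the pretraining error. The next theorem shows that the $\sqrt{nT}$ rate and the ceiling do not depend on this device, which answers Question (d).

**Theorem 6.1 (Highly Accurate LLMs).** Let $\eta\in(0,1/4]$ and $L=\log(1/\eta)$, and suppose $b\ge C\log(2L)$. For all $n$ and $T$, and with no limit on the number of calls,

$$
\mathcal R_{\rm CoT}\ge c\min\Big\{1,\ \frac bn+\frac{b}{L^2\sqrt{nT}}+\frac{b^2}{L^4T^2}\Big\}.
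$$

Here $\eta$ may be doubly exponentially small in $b$. The proof, in Appendix C, uses a large answer alphabet. It adds the target to a Dirichlet mixture and adjusts the rest of the prior so that the probability of every document is almost unchanged.

**Corollary 6.2 (Perfect Pretraining).** Suppose the LLM is the exact BMA predictor, but each call returns one sampled completion of a chain instead of a table. For methods that report $\hat p(\cdot\mid x)$ after at most $m$ such calls, the lower bounds of Theorems 5.1 and 6.1 hold with $\eta=1/(40m)$, under their respective conditions on $b$ and $\eta$.

## 7 Conclusion

We determined the minimax error of prompting a Bayesian LLM in terms of task weight, context, data and calls. Random search over few-shot prompts attains it, and human-written rationales matter through the number of calls they save. These are worst-case statements, so a particular prior may permit faster search.

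Two questions remain open. We have not determined the optimal dependence on $m$ when $\eta<e^{-b/2}$. We also assume that the LLM is accurate on every prompt, and the optimal rate may differ if it is accurate only on average over pretraining documents.

## Appendix A: Proofs of the Upper Bounds

### A.1 Proof of Proposition 4.3

Set $\varepsilon^2=640b/(\beta W)$ and $\gamma=\beta\varepsilon$. Then

$$
\gamma\le1,\qquad\gamma\varepsilon W=640b,\qquad\gamma^2W=640\beta b.
$$

**Step 1: Measure underprediction.** For a prompt with $\mathbb P(S)>0$ and a pair with $p^*(y\mid x)>0$, define

$$
r_S(x,y)=1-\frac{\mathbb P(y\mid S,x)}{p^*(y\mid x)},\qquad u_S=(r_S)_+,\qquad\Delta(S)^2=\mathbb E\,u_S^2,
$$

where the expectation is over $x\sim\mu$ and $y\sim p^*(\cdot\mid x)$. We have $0\le u_S\le1$ and $\mathbb E\,r_S\ge0$.

The total variation distance between $p^*(\cdot\mid x)$ and $\mathbb P(y=\cdot\mid S,x)$ equals $\mathbb E[u_S\mid x]$. By Assumption 3.1, the LLM is within distance $\eta$ of the latter distribution. Jensen's inequality then bounds the error of $S$ by $2\Delta(S)^2+2\eta^2$. It therefore suffices to bound from below the probability of

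$$
\mathcal G=\{\mathbb P(S_\tau)>0,\ \Delta(S_\tau)\le\varepsilon\}.
$$

For the analysis, we run the construction of a candidate for all $W$ steps and draw $\tau$ independently.

**Step 2: Define the teacher.** Let $\mathbb P^{\rm eq}$ be the BMA model whose prior is $\pi$ conditioned on $\Theta_{\rm eq}(\theta^*)$. Then

$$
\mathbb P(S)\ge e^{-b}\,\mathbb P^{\rm eq}(S),\qquad \mathbb P^{\rm eq}(y\mid S,x)=p^*(y\mid x)\ \text{ whenever }\mathbb P^{\rm eq}(S)>0. \tag{2}
$$

At step $t$, the teacher holds a prompt $S=S_{t-1}$. She sets $\lambda=\gamma/\Delta(S)$ if $\Delta(S)>\varepsilon$, and $\lambda=0$ otherwise. In both cases $\lambda\le\beta\le k$.

Let $r_i$ and $u_i$ be the values of $r_S$ and $u_S$ on the $i$-th pair of block $t$, and let $\bar u$ be the average of the $u_i$. She picks pair $i$ with probability

$$
q_i=\frac{1+\lambda u_i}{k(1+\lambda\bar u)}
$$

and draws its rationale from $\mathbb P^{\rm eq}(\cdot\mid S,x,y)$. By (2), $\mathbb P^{\rm eq}(S_t)>0$ for all $t$, so every quantity is well defined.

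Let $\mathbb Q$ be the joint law of the blocks, her choices and $\tau$. Expectations in Steps 3 and 4 are under $\mathbb Q$. Note that block $t$ is independent of $S_{t-1}$.

**Step 3: Most of the teacher's prompts are accurate.** Condition on $S_{t-1}=S$ and write $\Delta=\Delta(S)$. The variable $B=1+(\lambda/k)\sum_{i\ge2}u_i$ is independent of $r_1$. It satisfies $B\ge1$ and $\mathbb EB\le1+\lambda\Delta\le2$. Since $k\ge2$ and $\lambda u_1\le k$,

$$
kq_1-\frac1B=\frac{\lambda u_1(B-1/k)}{B(B+\lambda u_1/k)}\ge\frac{\lambda u_1}{4B}.
$$

The left side vanishes when $r_1\le0$, and otherwise $r_1=u_1$. By symmetry among the pairs,

$$
\mathbb E\sum_iq_ir_i=\mathbb E[kq_1r_1]\ge\Big(\mathbb Er_1+\frac{\lambda\Delta^2}4\Big)\mathbb E\frac1B\ge\frac{\gamma\varepsilon}8\,\mathbf 1\{\Delta>\varepsilon\}. \tag{3}
$$

Let $(x_t,z_t,y_t)$ be the appended demonstration, and put

$$
g_t=\log\frac{p^*(y_t\mid x_t)}{\mathbb P(y_t\mid S_{t-1},x_t)},\qquad h_t=\log\frac{\mathbb P^{\rm eq}(z_t\mid S_{t-1},x_t,y_t)}{\mathbb P(z_t\mid S_{t-1},x_t,y_t)}.
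$$

By (2),

$$
\sum_{t\le W}(g_t+h_t)=\log\frac{\mathbb P^{\rm eq}(S_W)}{\mathbb P(S_W)}\le b.
$$

The inequality $\log(1/a)\ge1-a$ and (3) give $\mathbb Eg_t\ge(\gamma\varepsilon/8)\,\mathbb Q(\Delta(S_{t-1})>\varepsilon)$. Moreover, $\mathbb Eh_t$ is an expected KL divergence and is nonnegative. Consequently,

$$
\mathbb Q(\mathcal G^c)\le\frac{8b}{\gamma\varepsilon W}=\frac1{80},\qquad\sum_{t\le W}\mathbb Eh_t\le b. \tag{4}
$$

**Step 4: Compare the teacher with random sampling.** The choice of a pair has divergence

$$
\mathrm{KL}(q,\mathrm{Unif}[k])\le\frac1k\sum_i(kq_i-1)^2\le\frac{\lambda^2}k\sum_iu_i^2,
$$

whose expectation is at most $\gamma^2$.

For the rationale, abbreviate its conditional laws under $\mathbb P^{\rm eq}$, $\mathbb P$ and $\mathbb P_{\rm LLM}$ by $Q$, $P$ and $\tilde P$. On the support of $P$, the ratio $P/\tilde P$ lies in $[e^{-2\eta},e^{2\eta}]$. The Donsker–Varadhan inequality gives

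$$
\mathrm{KL}(Q,\tilde P)=\mathrm{KL}(Q,P)+\mathbb E_Q\log\frac P{\tilde P}\le2\mathrm{KL}(Q,P)+\log\mathbb E_P\frac P{\tilde P}.
$$

The last term equals $\log(1+\chi^2(P,\tilde P))$, which is at most $(e^{2\eta}-1)^2\le7\eta^2$.

Given the blocks, let $\mathcal K$ be the KL divergence from the teacher's sequence of choices to a candidate's sequence of choices. The chain rule and (4) yield

$$
\mathbb E\mathcal K\le\gamma^2W+2b+7W\eta^2\le649\beta b.
$$

Apply Markov's inequality to this bound and to (4). With probability at least $0.95$, the blocks satisfy both $\mathcal K\le25960\beta b$ and $\mathbb Q(\mathcal G\mid\text{blocks})\ge1/2$.

For such blocks, let $p$ be the probability of $\mathcal G$ for a candidate. Data processing gives $\mathcal K\ge\frac12\log(1/p)-\log2$. Hence $p\ge\frac14e^{-51920\beta b}\ge100e^{-C_1\beta b}$. ∎

### A.2 The Validation Rule

Let $p_1,\dots,p_M$ be fixed conditional answer distributions, and let $(x_l,y_l)_{l\le N}$ be i.i.d. validation pairs. Define

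$$
d_{ij}(x)=\mathrm{TV}\big(p_i(\cdot\mid x),p_j(\cdot\mid x)\big),\qquad A_{ij}(x)=\{y:p_i(y\mid x)>p_j(y\mid x)\},
$$

$$
V_{ij}=\sum_{l\le N}d_{ij}(x_l)\Big[p_i\big(A_{ij}(x_l)\mid x_l\big)-\mathbf 1\{y_l\in A_{ij}(x_l)\}-\tfrac12d_{ij}(x_l)\Big].
$$

**Lemma A.1.** Any $\hat\imath\in\arg\min_i\max_jV_{ij}$ satisfies

$$
\mathbb E\,\mathtt{err}(p_{\hat\imath})\le68\min_j\mathtt{err}(p_j)+\frac{130\log(2M)}N.
$$

*Proof.* Let $e_i(x)=\mathrm{TV}(p^*(\cdot\mid x),p_i(\cdot\mid x))$. Sums below run over the validation pairs. A summand of $V_{ij}$ equals $a_{ij}+\xi_{ij}$, where

$$
a_{ij}=d_{ij}\big[p_i(A_{ij})-p^*(A_{ij})-d_{ij}/2\big],\qquad\xi_{ij}=d_{ij}\big[p^*(A_{ij})-\mathbf 1\{y\in A_{ij}\}\big].
$$

Since $p_i(A_{ij})-p_j(A_{ij})=d_{ij}$, we have

$$
d_{ij}^2/4-e_j^2\le a_{ij}\le e_i^2-d_{ij}^2/4.
$$

Hoeffding's lemma gives $\mathbb E\exp(\pm\xi_{ij}-d_{ij}^2/8)\le1$. Thus $Z=\max_{i,j}\big(|\sum\xi_{ij}|-\sum d_{ij}^2/8\big)$ satisfies $\mathbb EZ\le\log(2M^2)$. For each $j$,

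$$
\tfrac18\sum d_{\hat\imath j}^2-\sum e_j^2-Z\le V_{\hat\imath j}\le\max_{j'}V_{jj'}\le\sum e_j^2+Z.
$$

The triangle inequality now gives $\sum e_{\hat\imath}^2\le34\sum e_j^2+32Z$.

Finally, $e^{-s}\le1-s/2$ on $[0,1]$, so $\mathbb E\exp\big(N\mathtt{err}(p_i)/2-\sum e_i^2\big)\le1$ for each $i$. Hence

$$
\mathbb E\max_i\Big(\tfrac N2\mathtt{err}(p_i)-\sum e_i^2\Big)\le\log M.
$$

Combining the last two bounds proves the lemma. ∎

### A.3 Proofs of the Upper Bounds in Theorems 5.1 and 5.3

**Step 1: Choose the search parameters.** Suppose we can afford $M_0\ge e^{C_1b}$ candidates. Set

$$
W=\min\{T,\lfloor n/6\rfloor,\lfloor b/\eta^2\rfloor\},
$$

omitting the last entry when $\eta=0$. If $W<640b$, then $\Phi+\eta^2\ge c$ and there is nothing to prove. Otherwise let

$$
\beta=\min\Big\{\sqrt{\frac n{6W}},\ \frac W{640b},\ \frac{\log M_0}{C_1b}\Big\}\ge1,\qquad k=\lceil\beta\rceil+1,\qquad M=\lfloor e^{C_1\beta b}\rfloor.
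$$

The blocks use $kW\le3\beta^2W\le n/2$ examples. By Proposition 4.3, some candidate meets the error bound stated there with probability at least $0.95-e^{-50}$.

The validation term in Lemma A.1 has order $\beta b/n\le b/(\beta W)$. Apply that lemma given the candidates, followed by Markov's inequality. With probability at least $0.9$,

$$
\mathtt{err}\lesssim\frac b{\beta W}+\eta^2. \tag{5}
$$

If $W<T$, then $b/(\beta W)\le b/W\lesssim b/n+\eta^2$. If $W=T$, then

$$
\frac b{\beta W}\lesssim\frac b{\sqrt{nT}}+\frac{b^2}{T^2}+\frac{b^2}{T\log M_0}.
$$

Thus (5) is $O(\Phi+\eta^2)$ whenever $\log M_0\gtrsim b+\log m$.

**Step 2: Query–answer pairs.** Take $M_0=m/T$. If $m\ge T^2e^{C_1b}$, then $\log M_0\ge\max\{C_1b,\frac12\log m\}$. This proves part 1 of Theorem 5.3.

**Step 3: Full demonstrations.** Regard $(z,y)$ as the answer and take the rationale to be empty. The equivalence class in this recoding contains $\theta^*$, so it has weight at least $e^{-b}$. Each candidate needs one call, and marginalizing to $y$ cannot increase total variation. If $\log m\ge C_1b$, Step 1 therefore applies with $M_0=m$.

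If $\log m<C_1b$, let $W=\min\{n,T\}$ and prompt with the first $\tau$ demonstrations, where $\tau$ is uniform on $\{0,\dots,W-1\}$. The chain rule gives

$$
\sum_{t<W}\mathbb E\,\mathrm{KL}\big(\mathbb P_{\theta^*}(\cdot\mid x),\mathbb P(\cdot\mid S_t,x)\big)=\mathbb E\log\frac{\mathbb P_{\theta^*}(S_W)}{\mathbb P(S_W)}\le b.
$$

By the inequalities of Pinsker and Markov, the error is $O(b/W+\eta^2)$ with probability at least $0.9$. In this range of $m$, we have $b/W\lesssim\Phi$. ∎

## Appendix B: Proofs of the Lower Bounds in Section 5

### B.1 A Reduction to Sign Estimation

Let $x$ be uniform on $[D]$ and let $y\in\{\pm1\}$. Draw $v$ uniformly from $\{\pm1\}^D$, and let the target's answer distribution be

$$
p^*(y\mid x)=\frac{1+\varepsilon v_xy}2,\qquad0<\varepsilon\le\frac12. \tag{6}
$$

**Lemma B.1.** Let $D\ge40n\varepsilon^2$, and let $\hat v_1,\dots,\hat v_D$ be random signs. Suppose each $\hat v_x$ agrees, with probability at least $0.85$, with a sign computed only from the $n$ pairs $(x_i,y_i)$ and independent randomness. Then, with probability at least $0.15$, at least $D/10$ of the signs $\hat v_x$ differ from $v_x$.

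*Proof.* Flipping $v_x$ changes the law of the data by KL divergence

$$
\frac nD\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac{3n\varepsilon^2}D\le\frac3{40},
$$

and hence by total variation at most $0.2$. Any sign computed from the data is therefore wrong with probability at least $0.4$. So the expected fraction of wrong $\hat v_x$ is at least $0.25$. This fraction is at most one, which gives the claim. ∎

We apply the lemma to $\hat v_x=\operatorname{sign}(\hat p(1\mid x)-1/2)$, breaking ties arbitrarily. A wrong sign forces total variation at least $\varepsilon/2$ at $x$. The lemma then gives a target on which $\mathtt{err}\ge\varepsilon^2/40$ with probability greater than $0.1$.

To verify the hypothesis, we exhibit a *reference LLM* that does not depend on the target. The actual LLM will agree with it outside a set of *revealing* prompts. The runs of a method with the two LLMs coincide until a revealing prompt is submitted. It therefore suffices that, for each test query, the reference run submits a revealing prompt with probability at most $0.1$.

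### B.2 Proof of the Lower Bound in Theorem 5.1

In every task below, rationales are uniform and independent of everything else, so we omit them. We prove each term of the bound separately.

**Step 1: The terms $b/n$ and $\eta^2$.** Take $D=\lfloor b\rfloor$ and $\varepsilon^2=\min\{1/4,D/(40n)\}$. Let $\pi$ be uniform over the $2^D$ tasks (6). Each has weight at least $e^{-b}$, and the exact BMA predictor does not depend on $v$. This gives the bound $c\min\{1,b/n\}$.

Next take $\varepsilon=\eta/2$ and $D$ large, and let $\pi$ be the point mass at the target. The LLM that always predicts a fair coin satisfies Assumption 3.1. This gives the bound $c\eta^2$.

If $b<12$, then $\eta^2\ge e^{-12}$ and the proof is complete. So assume $b\ge12$. We may also assume $T\ge b$. Indeed, the minimax error is nonincreasing in $T$, and Step 3 gives a constant lower bound at $T=\lceil b\rceil$.

**Step 2: Construct a background that hides the target.** Put $\alpha^2=b/(4T)$, so that $\alpha\le1/2$. Let $\pi_0$ be uniform over the $2^D$ tasks with answer distributions

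$$
\frac{1+w_xy\tanh\alpha}2,\qquad w\in\{\pm1\}^D.
$$

Write $\mathbb P_0$ for its BMA model, which is the reference LLM. Let $\varepsilon=\tanh\delta$, where $\delta\in(0,1/2]$ is chosen below. Then $\delta/2\le\varepsilon\le\delta$. The prior $\pi$ puts weight $e^{-b}$ on the target (6) and distributes the remaining weight according to $\pi_0$.

For a prompt $S$ of length $t$, let $\sigma_x$ be the sum of the answers attached to query $x$. Define $G=\sum_x\log\cosh(\alpha\sigma_x)\ge0$. Then

$$
2^t\,\mathbb P_{\theta^*}(S)=\frac{e^{\delta\langle v,\sigma\rangle}}{(\cosh\delta)^t}\le e^{\delta\langle v,\sigma\rangle},\qquad2^t\,\mathbb P_0(S)=\frac{e^G}{(\cosh\alpha)^t}\ge e^{G-b/8}.
$$

Call $S$ revealing if $\delta\langle v,\sigma\rangle>G+b/4$. On any other prompt, the posterior weight of the target component is at most

$$
2e^{-b}e^{b/4+b/8}=2e^{-5b/8}.
$$

All answer probabilities lie in $[1/4,3/4]$. On such a prompt, the log-probabilities predicted by $\mathbb P$ and $\mathbb P_0$ therefore differ by at most $4e^{-5b/8}\le e^{-b/2}\le\eta$.

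Let the LLM use $\mathbb P$ on revealing prompts and $\mathbb P_0$ on all others. It satisfies Assumption 3.1. In the remaining steps we use the elementary inequality

$$
\log\cosh s\ge\tfrac13\min\{s^2,|s|\}. \tag{7}
$$

**Step 3: The term $b^2/T^2$.** Take $\delta=b/(4T)$ and $D$ large. Since $\langle v,\sigma\rangle\le T$, no prompt is revealing, and Lemma B.1 applies.

**Step 4: The term $b/\sqrt{nT}$.** By Step 1, we may assume $n\ge T$. Take

$$
\delta^2=\frac b{40\sqrt{nT}},\qquad D=\lceil40n\delta^2\rceil.
$$

Then $\delta\le\alpha/3$ and $D\delta^2\le40n\delta^4+\delta^2\le b^2/(20T)$. By (7), for every real $s$,

$$
\delta|s|-\log\cosh(\alpha s)\le\frac{3\delta^2}{4\alpha^2}=\frac{3T\delta^2}b.
$$

Summing over the $D$ queries gives $\delta\langle v,\sigma\rangle-G\le3b/20$. Again no prompt is revealing, and Lemma B.1 applies.

**Step 5: The term $b^2/(T(b+\log m))$.** Take $D=40n^2$ and

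$$
\lambda=\frac{12(b+\log m)}b,\qquad\delta^2=\frac{2\alpha^2}{9\lambda}=\frac{b^2}{216\,T(b+\log m)}.
$$

Here $\delta\le\alpha/3$. With probability at least $79/80$, the $n$ observed queries are distinct. Condition on such data and on the method's random seed. The prompts of the reference run are now fixed, while the signs $v_x$ are independent with $|\mathbb Ev_x|\le\delta$.

Since $\sigma_x$ is an integer and $\lambda\ge1$, Hoeffding's lemma gives

$$
\log\mathbb Ee^{\lambda\delta\sigma_xv_x}\le\lambda\delta^2|\sigma_x|+\tfrac12\lambda^2\delta^2\sigma_x^2\le\tfrac32\lambda^2\delta^2\sigma_x^2=\tfrac13\lambda\alpha^2\sigma_x^2.
$$

The left side is also at most $\lambda\delta|\sigma_x|\le\frac13\lambda\alpha|\sigma_x|$. Thus (7) implies $\mathbb Ee^{\lambda\delta\langle v,\sigma\rangle}\le e^{\lambda G}$.

By Markov's inequality, each prompt is revealing with probability at most $e^{-\lambda b/4}$. The total probability of submitting a revealing prompt is at most

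$$
\frac1{80}+me^{-3(b+\log m)}<0.1.
$$

Lemma B.1 completes the proof. ∎

### B.3 Proof of Part 2 of Theorem 5.3

If $b<60$, the bound $c\eta^2$ from Appendix B.2 is already a constant. So assume $b\ge60$. Put $\rho=b/5$ and $J=\lceil2(\rho+T)\rceil$, and let rationales take values in $[J]\times\{\pm1\}$.

**Step 1: Construct the prior.** Draw a uniform key $\kappa\in\{\pm1\}^J$, independently of $v$. The target's rationale is $(j,\kappa_j)$ with $j$ uniform. Its answer is independent of the rationale and follows (6), with $\varepsilon=1/2$ and $D=10n$.

A background task answers by a fair coin. Its rationale distribution is the same for all queries, and is drawn from the Dirichlet law with all $2J$ parameters equal to $\rho/(2J)$. Let $\mathbb P_0$ be the background BMA model, which is the reference LLM. The prior gives weight $e^{-b}$ to the target and the rest to the background.

**Step 2: Bound the likelihood ratio.** Consider a prompt of length $t\le T$ with $s\le\rho+1$ distinct rationales. The Pólya urn formula gives

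$$
\mathbb P_0(S)\ge2^{-t}\frac{(\rho/(2J))^s}{\prod_{i=0}^{t-1}(\rho+i)}\ge2^{-t}(4J)^{-s}(\rho+T)^{-(t-s)}.
$$

Since $\mathbb P_{\theta^*}(S)\le J^{-t}(3/4)^t$,

$$
\frac{\mathbb P_{\theta^*}(S)}{\mathbb P_0(S)}\le6^s\Big(\frac{3(\rho+T)}{2J}\Big)^{t-s}\le6^{\rho+1}. \tag{8}
$$

**Step 3: Hide the target.** Call a prompt revealing if it has more than $\rho$ distinct rationales and all of them agree with $\kappa$.

If some rationale disagrees with $\kappa$, the BMA prediction equals that of $\mathbb P_0$. If there are at most $\rho$ distinct rationales, then (8) applies to the prompt and to each of its extensions by one demonstration. The predicted log-probabilities under $\mathbb P$ and $\mathbb P_0$ then differ by at most

$$
2e^{-b}6^{\rho+1}\le e^{-b/2}\le\eta.
$$

Thus the LLM that uses $\mathbb P$ on revealing prompts and $\mathbb P_0$ elsewhere satisfies Assumption 3.1.

The query–answer pairs are independent of $\kappa$, and hence so is the reference run. It submits a revealing prompt with probability at most $m2^{-\rho}\le e^{b/10}2^{-b/5}<0.1$. Lemma B.1 gives a constant lower bound. ∎

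## Appendix C: Proofs of the Results in Section 6

### C.1 Proof of Theorem 6.1

If $b\ge2L$, the claim follows from Steps 1–4 of Appendix B.2, which allow unlimited calls. The term $b/n$ was proved there for every $\eta$. For $b<2L$, it therefore suffices to prove

$$
\mathcal R_{\rm CoT}\ge\frac c{L^2T^2}\qquad\text{and}\qquad\mathcal R_{\rm CoT}\ge\frac c{L\sqrt{nT}}. \tag{9}
$$

**Step 1: Decompose a Dirichlet prior.** Use one query, empty rationales, and the answer set $[D]\times\{\pm1\}$ of size $K=2D$. For $v\in\{\pm1\}^D$, the target gives probability $(1+\varepsilon)/K$ to each answer in $A=\{(j,v_j):j\in[D]\}$, and $(1-\varepsilon)/K$ to each other answer.

Let $\mathrm{Dir}_u$ be the Dirichlet prior with all $K$ parameters equal to $1/(uK)$. It does not depend on $v$. Write the mass of $A$ as $(1+s)/2$. Under $\mathrm{Dir}_u$, the variable $s$ has density

$$
\varphi_u(s)\propto(1-s^2)^{1/(2u)-1},
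$$

and it is independent of the conditional distributions on $A$ and $A^c$. For $u\le1/16$, the unnormalized density is at most $e^{-s^2/(4u)}$, and it is at least $e^{-s^2/u}$ when $|s|\le1/2$. Hence

$$
\varphi_u(s)\ge c/\sqrt u\qquad\text{for }|s|\le2\sqrt u. \tag{10}
$$

Let $\nu_{s,u}$ be $\mathrm{Dir}_u$ conditioned on $s$. Fix a document of length $t\le T$ with answer counts $n_y$. Suppose $t_1$ of its answers lie in $A$ and $t_2$ lie outside. Its probability under $\nu_{s,u}$ is $K^{-t}F(s,u)$, where $F(s,u)=f(s)g(u)$ and

$$
f(s)=(1+s)^{t_1}(1-s)^{t_2},\qquad g(u)=\frac{\prod_y\prod_{l=0}^{n_y-1}(1+lKu)}{\prod_{l=0}^{t_1-1}(1+2lu)\prod_{l=0}^{t_2-1}(1+2lu)}.
$$

Its probability under the target is $K^{-t}F(\varepsilon,0)$.

Put $U=1/(16T\min\{K,T\})$ and $\Lambda=g(U)\int f\varphi_U$. Then $K^{-t}\Lambda$ is the probability of the document under $\mathrm{Dir}_U$.

**Step 2: Bound the likelihood at complex parameters.** We claim that, for every document,

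$$
|F(s,u)|\le C\Lambda\qquad\text{for complex }|s|\le\sqrt U,\ |u|\le U/3. \tag{11}
$$

For $|s|\le1/2$ we have $|\log f(s)-s(t_1-t_2)|\le T|s|^2$. Thus $|f(s)|\le Ce^{\sqrt U|t_1-t_2|}$ on the stated disc. Now integrate over the real $s$ with $\sqrt U\le|s|\le2\sqrt U$ and $s(t_1-t_2)\ge0$. By (10), this gives $\int f\varphi_U\ge ce^{\sqrt U|t_1-t_2|}$. It remains to show $|g(u)|\le Cg(U)$.

Suppose first that $K>T$. For $|u|\le U$, the terms $|2lu|$ in the denominator of $g$ sum to at most $T^2U=1/16$. The modulus of the denominator therefore lies between two absolute constants. The numerator has nonnegative coefficients, so its modulus is at most its value at $U$.

Suppose next that $K\le T$. Let $N(a)$ be the number of numerator factors with $lK>a$, minus the number of denominator factors with $2l>a$. For $|u|\le U$,

$$
\log g(u)=\int_0^{TK}\frac u{1+au}\,N(a)\,da.
$$

The answers in $A$ contribute at least $(t_1-K/2-a/2)_+$ such numerator factors and at most $(t_1-a/2)_+$ such denominator factors. The same holds for $A^c$ with $t_2$. Hence $N(a)\ge-K$ everywhere, and $N(a)\ge0$ for $a\ge2T$.

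Let $I_+$ and $I_-$ be the integrals of the positive and negative parts of $N$. Then $I_-\le2TK$. Since $aU\le1/16$, for $|u|\le U/3$ we have

$$
|\log g(u)|\le\tfrac23U(I_++I_-),\qquad\log g(U)\ge\tfrac23UI_+-UI_-.
$$

Thus $|g(u)|\le g(U)e^{5UI_-/3}\le e\,g(U)$, which proves (11).

**Step 3: Approximate the target by a signed mixture.** Fix an integer $d\ge2$. Set

$$
u_0=\frac U{6d^2},\qquad I=[u_0,d^2u_0],\qquad R=[-\sqrt{u_0},\sqrt{u_0}]\times I,
$$

and assume $\varepsilon^2\le u_0$.

The Legendre polynomials satisfy $|P_l|\le1$ on $[-1,1]$, and $|P_l(a)|\le(|a|+\sqrt{a^2-1})^l$ for real $|a|\ge1$ (Szegő, 1975). Integrating a polynomial of degree less than $d$ over $\xi\in[-1,1]$ against the kernel

$$
\sum_{l<d}\big(l+\tfrac12\big)P_l(a)P_l(\xi)
$$

returns its value at $a$. For $|a|\le1+4/d^2$, this kernel is bounded by $Cd^2$.

The increasing affine map from $I$ onto $[-1,1]$ sends $0$ to $-1-2/(d^2-1)$, which lies in that range. The product of two rescaled kernels is therefore a function $h$ on $R$ with

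$$
|h|\le Cd^4/|R|,\qquad\int_Rh\,q=q(\varepsilon,0),
$$

for every polynomial $q$ of degree less than $d$ in each variable. In particular, $\int_Rh=1$.

The function $F$ is analytic on the polydisc in (11). Both $R$ and $(\varepsilon,0)$ lie in the polydisc of half those radii. By Cauchy's estimates, truncating the Taylor series of $F$ to degree less than $d$ in each variable causes an error of at most $C2^{-d}\Lambda$ there. Hence

$$
\Big|F(\varepsilon,0)-\int_RhF\Big|\le Cd^42^{-d}\Lambda. \tag{12}
$$

**Step 4: Insert the target into the prior.** Define

$$
\pi_0=\frac12\mathrm{Dir}_U+\frac1{2|I|}\int_I\mathrm{Dir}_u\,du,\qquad\pi_v=\pi_0+w\Big(\delta_{\theta^*}-\int_Rh(s,u)\,\nu_{s,u}\,ds\,du\Big),
$$

where $\delta_{\theta^*}$ is the point mass at the target.

The second part of $\pi_0$ mixes the measures $\nu_{s,u}$ with density $\varphi_u(s)/(2|I|)$. By (10), this density is at least $c/(d|R|)$ on $R$. Take $w=c'/d^5$ with a small absolute constant $c'$. Then $\pi_v$ is a probability measure that gives the target weight at least $w$.

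Under $\pi_0$, each document has probability at least $K^{-t}\Lambda/2$. By (12), its probability under $\pi_v$ differs from that under $\pi_0$ by a relative error of at most $C2^{-d}$.

Take $d=\lceil C'L\rceil$ with a large absolute constant $C'$. The BMA predictor of $\pi_0$ then satisfies Assumption 3.1 for every $\pi_v$ simultaneously. The hypothesis $b\ge C\log(2L)$ ensures $w\ge e^{-b}$.

**Step 5: Apply the reduction.** The LLM does not depend on $v$, and each observed answer is distributed as a query–answer pair from (6). Estimate $v_j$ by the sign of $\hat p(j,1)-\hat p(j,-1)$. Each wrong sign contributes at least $\varepsilon/(2D)$ to the total variation distance.

With $D=\lceil40n\varepsilon^2\rceil$, Lemma B.1 therefore gives $\mathcal R_{\rm CoT}\ge\varepsilon^2/400$, provided that

$$
\varepsilon^2\le u_0=\frac1{96\,d^2\,T\min\{2D,T\}}.
$$

The choice $\varepsilon^2=1/(96d^2T^2)$ always satisfies this condition and proves the first bound in (9).

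If $n\ge d^2T$, take $\varepsilon^2=c/(d\sqrt{nT})$. Then

$$
2D\varepsilon^2\le80n\varepsilon^4+2\varepsilon^2\le\frac{80c^2+2c}{d^2T},
$$

so the condition holds for small $c$, and the second bound in (9) follows. If $n<d^2T$, then $1/(d\sqrt{nT})<1/n$, and that bound follows from the term $b/n$. ∎

### C.2 Proof of Corollary 6.2

Use the instances of Appendices B.2 and C.1 with $\eta=1/(40m)$, and draw all samples from the exact BMA predictor. On a prompt that is not revealing, the exact and reference laws of a chain have ratio within $e^{\pm\eta}$. After conditioning on any initial steps of the chain, the ratio is within $e^{\pm2\eta}$. The two sampled completions can therefore be coupled so that they differ with probability at most $2\eta$.

The actual and reference runs then differ with probability at most $0.1+2m\eta=0.15$. This is the hypothesis of Lemma B.1, and the remaining steps of both proofs are unchanged. ∎
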